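# A SHORT PROOF OF THE CERTIFIED ERROR BOUND FOR TEMPORALLY QUANTIZED DIFFUSION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantization makes diffusion sampling cheaper, but its errors pass through every later nonlinear denoising step. Anonymous (2026) bounds the terminal error with high probability, using a projection-based decomposition of the error, a determinant estimate for a squared-norm moment generating function, and a rescaled supermartingale. We give a shorter proof with the same hypotheses and constants. We track the smoothed norm $\sqrt{\|z\|^2+s}$ of the undecomposed error. Bias changes this quantity additively, and the trace of the noise proxy is absorbed into $s$. The proof consists of one lemma, obtained from Jensen's inequality, and one induction, followed by Markov's inequality.

## 1 INTRODUCTION

A diffusion sampler calls a large denoiser many times, and quantization lowers the cost of each call. Temporal quantization lets the precision and the rounding rule vary between calls. Each call then contributes a bias and a centered fluctuation, which later steps may amplify.

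The main theorem of Anonymous (2026, Theorem 4.2) states that the terminal error satisfies
$$\|E_N\|\le D_N+\sqrt{T_N}+\sqrt{2V_N\log(1/\delta)}$$
with probability at least $1-\delta$. Here $D_N$ accumulates the biases, while $T_N$ and $V_N$ accumulate the traces and largest eigenvalues of the noise proxies.

The original proof works with the kernel $e^{s\|z\|^2}$, which creates two difficulties. First, adding a bias to $\|z\|$ produces a cross term, so the bias is removed beforehand by projections. Second, averaging over the noise replaces $s$ by a rational function of $s$, which must be kept away from its pole. Neither feature appears in the conclusion. We therefore ask: *Is there a kernel whose one-step behavior is exactly the three recursions that define the bound?*

We show that $\exp\sqrt{t^2\|z\|^2+s}$ is such a kernel. This note makes two contributions.

- **A one-step inequality.** Averaging the kernel over sub-Gaussian noise shifts $s$ by a trace and costs a constant factor (Lemma B.1). This holds for all parameter values, and the proof uses no determinant or matrix inverse.
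- **A direct proof of the full theorem.** Iterating the inequality gives the bound (Appendix C). The proof covers dependent steps, random bias bounds and random anisotropic proxies, and it invokes no concentration theorem.

## 2 Related Works

### 2.1 Norms of Sub-Gaussian Vectors

For one centered vector, the bound follows from Hsu et al. (2012), who linearize the squared norm by a Gaussian average. Liu et al. (2025) bound $\mathbb E e^{t\|\xi\|}$ by averaging over the sphere, which gives the isotropic case of Lemma B.1 with $h=0$ and $s=0$.

The PAC-Bayesian method of Catoni & Giulini (2018) instead compares translates of a Gaussian measure. Zhivotovskiy (2024) applies it to sub-Gaussian norms, and Chugg et al. (2025) to sums of martingale differences. The translation and Jensen step in Lemma B.1 comes from this method. Our adjustment is to center the Gaussian at a multiple of the current drift, so that the estimate can be restarted after each nonlinear step.

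### 2.2 Concentration under Nonlinear Dynamics

Martingale arguments such as that of Chugg et al. (2025) follow fixed linear functionals through time. A Lipschitz bound on the dynamics does not control these functionals. Altschuler & Talwar (2022) address this with a spherically averaged moment generating function, later used for reachability by Jafarpour et al. (2025) and Adu et al. (2026). Their bounds involve the ambient dimension in place of the trace. The only earlier proof of the full theorem that we know is that of Anonymous (2026).

### 2.3 Smoothed Norms

The smoothed norm is an established tool. Abernethy et al. (2008) analyze online linear games by placing the remaining squared step lengths under the square root, as we do with the remaining traces. Durmus & Moulines (2017) use an exponentiated smoothed norm as a Lyapunov function for the Langevin algorithm. For their Gaussian noise, the one-step estimate follows from concentration of Lipschitz functions. That tool is unavailable here, since only linear functionals of the noise are assumed sub-Gaussian.

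## 3 Problem Formulation and Preliminaries

We recall the setting of Anonymous (2026) and then define the function used in our proof.

### 3.1 Problem Formulation

Fix the conditioning variable and any shared sampling noise, and let $(\mathcal F_k)_{k=0}^N$ be a filtration. The full-precision and quantized samplers are adapted processes in $\mathbb R^d$ satisfying
$$x_{k+1}=F_k(x_k),\qquad X_{k+1}=F_k(X_k)+R_k,\qquad X_0=x_0. \tag{1}$$
The residual $R_k$ is produced by the quantization action chosen at step $k$. The error $E_k:=X_k-x_k$ obeys
$$E_0=0,\qquad E_{k+1}=F_k(X_k)-F_k(x_k)+R_k. \tag{2}$$

**Assumption 3.1 (Local Lipschitz Dynamics).** *Both trajectories lie in a region $\mathcal X$ on which each $F_k$ is Lipschitz with constant $\rho_k\ge0$.*

Appendix D.1 treats the variant in which $\mathcal X$ is only known to contain a tube around $(x_k)$.

### 3.2 Mathematical Preliminaries: The Smoothed Norm

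For $s\ge0$, define
$$\psi_s(z):=\sqrt{\|z\|^2+s}. \tag{3}$$
This is the Euclidean norm of $(z,\sqrt s)\in\mathbb R^{d+1}$. The map $r\mapsto\sqrt{r^2+s}$ is nondecreasing and $1$-Lipschitz on $[0,\infty)$. Hence, for $\beta\ge0$,
$$\|y\|\le\|z\|+\beta\quad\Longrightarrow\quad\psi_s(y)\le\psi_s(z)+\beta. \tag{4}$$

## 4 Method

Write $R_k=b_k+\xi_k$, where $b_k:=\mathbb E[R_k\mid\mathcal F_k]$.

**Assumption 4.1 (Bounded Bias and Sub-Gaussian Noise).** *There are an $\mathcal F_k$-measurable variable $\beta_k\ge0$, an $\mathcal F_k$-measurable matrix $\Sigma_k\succeq0$, and constants $\tau_k,\ell_k\ge0$ such that, almost surely:*

- $\|b_k\|\le\beta_k$, $\ \operatorname{tr}\Sigma_k\le\tau_k^2$, *and* $\lambda_{\max}(\Sigma_k)\le\ell_k$;
- *for each $\eta\in\mathbb R^d$, outside a null set that may depend on $\eta$,*
$$\mathbb E\big[e^{\langle\eta,\xi_k\rangle}\mid\mathcal F_k\big]\le e^{\eta^\top\Sigma_k\eta/2}. \tag{5}$$

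As in the original proof, $\beta_k$ and $\Sigma_k$ may be random, while $\tau_k$ and $\ell_k$ are deterministic (see Appendix D.2).

**Theorem 4.2 (Anonymous, 2026).** *Under Assumptions 3.1 and 4.1, let $D_0=T_0=V_0=0$ and*
$$D_{k+1}=\rho_kD_k+\beta_k,\qquad T_{k+1}=\rho_k^2T_k+\tau_k^2,\qquad V_{k+1}=\rho_k^2V_k+\ell_k. \tag{6}$$
*Then for every $\delta\in(0,1)$,*
$$\mathbb P\Big(\|E_N\|\le D_N+\sqrt{T_N}+\sqrt{2V_N\log(1/\delta)}\Big)\ge1-\delta. \tag{7}$$

*Sketch of Proof.* The complete argument is in Appendices B and C. We bound $\mathbb E\exp(\psi_s(tE_k)-tD_k)$ for all $s,t\ge0$ by induction on $k$.

- By Lemma B.1, averaging over $\xi_k$ adds $t^2\tau_k^2$ to $s$ and costs a factor $e^{t^2\ell_k/2}$.
- By (4), the nonlinear update replaces $t$ by $\rho_kt$, and the bias cancels against the $\beta_k$ in $D_{k+1}$.
- At $s=0$ the smoothed norm is the norm, so Markov's inequality gives (7).

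## 5 Comparison of the Proofs

Table 1 lists what replaces each part of the original argument.

Table 1: **Ingredients of the two proofs.**

| Task | Anonymous (2026), Appendices B and C | This note |
|---|---|---|
| Bias | Projections onto balls and three auxiliary processes | Inequality (4) |
| Noise | Exact Gaussian integral, then bounds on a matrix inverse and a log-determinant | Gaussian translation and Jensen's inequality |
| Lipschitz factors | Rescaling by products of the $\rho_k$ | $t\mapsto\rho_kt$ |
| Iteration | Supermartingale with a rational parameter schedule and an admissibility check | Induction with $s\mapsto s+t^2\tau_k^2$ |
| Tail | Ville's inequality, then recombination of the decomposed error | Markov's inequality |

The savings come from the linear growth of $\psi_s$. It makes the bias additive, and it keeps every exponential moment finite, so no parameter range has to be monitored.

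## 6 Conclusion

We proved the certified error bound by a single induction on an exponentiated smoothed norm. The argument uses the diffusion model only through a bound on the norm of its drift. It therefore applies to any adapted recursion with such a drift and conditionally sub-Gaussian noise.

## Reproducibility Statement

Appendices B and C, together with (4), form the entire proof. They use no result from the papers cited below.

## AI Use Statement

This note, including its proofs, was produced by an AI system.

## A Notations

The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are Euclidean. The closed ball with center $x$ and radius $r$ is $B(x,r)$. We write $\Sigma\succeq0$ when $\Sigma$ is symmetric positive semidefinite, and $\mathbb E_G$ for an average over $G$ alone.

## B One-Step Property of the Smoothed Norm

**Lemma B.1 (One-Step Property).** *Let $\Sigma\succeq0$ satisfy $\operatorname{tr}\Sigma\le q$ and $\lambda_{\max}(\Sigma)\le v$. Suppose that $\mathbb Ee^{\langle\eta,\xi\rangle}\le e^{\eta^\top\Sigma\eta/2}$ for all $\eta\in\mathbb R^d$. Then for all $h\in\mathbb R^d$ and $s\ge0$,*
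$$\mathbb E\,e^{\psi_s(h+\xi)}\le e^{\psi_{s+q}(h)+v/2}. \tag{8}$$

*Proof.* Appending a coordinate $\sqrt s$ to $h$ and padding $\xi$ and $\Sigma$ with zeros reduces the claim to $s=0$. We may also assume $q>0$, since the case $q=0$ follows by letting $q\downarrow0$.

Let $m=\sqrt{\|h\|^2+q}$ and $G\sim\mathcal N(0,I/m)$, and define
$$f_x(\eta)=\langle\eta,x\rangle-\tfrac12\eta^\top\Sigma\eta,\qquad K(x)=\mathbb E_G\,e^{f_x(h/m+G)}.$$
The hypothesis says that $\mathbb Ee^{f_\xi(\eta)}\le1$ for every $\eta$, so $\mathbb EK(\xi)\le1$ by Tonelli's theorem.

Fix $x$. Choose a unit vector $u$ with $\langle u,h+x\rangle=\|h+x\|$, and put $w=u-h/m$. Translating the Gaussian integration variable by $w$ gives
$$K(x)=\mathbb E_G\exp\Big(f_x(u+G)-m\langle w,G\rangle-\tfrac m2\|w\|^2\Big).$$
Since $\mathbb EG=0$ and $\mathbb E\,G^\top\Sigma G=\operatorname{tr}\Sigma/m$, Jensen's inequality yields
$$\begin{aligned}
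\log K(x)&\ge\langle u,x\rangle-\frac v2-\frac q{2m}-\frac m2\Big\|u-\frac hm\Big\|^2\\
&=\langle u,h+x\rangle-\frac v2-\frac{q+\|h\|^2}{2m}-\frac m2
\;=\;\|h+x\|-\frac v2-m.
\end{aligned}$$
Therefore $\mathbb Ee^{\|h+\xi\|}\le e^{m+v/2}\,\mathbb EK(\xi)\le e^{m+v/2}$. □

## C Proof of Theorem 4.2

Let $y_k=F_k(X_k)-F_k(x_k)+b_k$. Then $y_k$ and $D_{k+1}$ are $\mathcal F_k$-measurable, and
$$E_0=0,\qquad E_{k+1}=y_k+\xi_k,\qquad\|y_k\|\le\rho_k\|E_k\|+\beta_k. \tag{9}$$
Almost surely, the conditional law of $\xi_k$ given $\mathcal F_k$ satisfies (5) for all rational $\eta$, hence for all $\eta$ by Fatou's lemma. So Lemma B.1 applies conditionally on $\mathcal F_k$.

We show by induction on $k$ that
$$\mathbb E\exp\big(\psi_s(tE_k)-tD_k\big)\le\exp\Big(\sqrt{t^2T_k+s}+\tfrac12t^2V_k\Big)\qquad\text{for all }s,t\ge0. \tag{10}$$
At $k=0$, both sides equal $e^{\sqrt s}$. For the inductive step, put $s'=s+t^2\tau_k^2$ and $t'=\rho_kt$. Apply Lemma B.1 to $ty_k+t\xi_k$, and then apply (4) to $\|ty_k\|\le\|t'E_k\|+t\beta_k$:
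$$\begin{aligned}
\mathbb E\big[\exp\big(\psi_s(tE_{k+1})-tD_{k+1}\big)\mid\mathcal F_k\big]
&\le\exp\big(\psi_{s'}(ty_k)-tD_{k+1}+\tfrac12t^2\ell_k\big)\\
&\le\exp\big(\psi_{s'}(t'E_k)-t'D_k+\tfrac12t^2\ell_k\big).
\end{aligned}$$
Take expectations and use (10) at $(s',t')$. This proves (10) for $k+1$, because (6) gives
$$t'^2T_k+s'=t^2T_{k+1}+s,\qquad t'^2V_k+t^2\ell_k=t^2V_{k+1}.$$

Now take $k=N$ and $s=0$. By Markov's inequality, for all $r>0$ and $t\ge0$,
$$\mathbb P\big(\|E_N\|>D_N+\sqrt{T_N}+r\big)\le e^{-tr+t^2V_N/2}.$$
If $V_N>0$, the choices $r=\sqrt{2V_N\log(1/\delta)}$ and $t=r/V_N$ make the right side equal to $\delta$. If $V_N=0$, let $t\to\infty$ and then $r\downarrow0$. This proves (7). □

## D Further Discussions on the Assumptions

The proof of Theorem 4.2 does not depend on this appendix.

### D.1 The Size of $\mathcal X$

Anonymous (2026, Proposition D.1) supplements the theorem with a bound that needs the Lipschitz property only on a tube. We recover it by setting the error to zero after its first exit, a device also used by Adu et al. (2026).

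**Proposition D.1.** *Let Assumption 4.1 hold, and put $\bar r_k=D_k+\sqrt{T_k}+\sqrt{2V_k\log(N/\delta)}$. Suppose that each $F_k$ is $\rho_k$-Lipschitz on a region $\mathcal X$ containing $B(x_j,\bar r_j)$ for $0\le j\le N$. Then*
$$\mathbb P\big(\|E_k\|\le\bar r_k\text{ for all }k\le N\big)\ge1-\delta.$$

*Proof.* Let $A_k=\{\|E_j\|\le\bar r_j\text{ for all }j\le k\}\in\mathcal F_k$, so that $\mathbb P(A_0)=1$. Define $E'_0=0$ and
$$E'_{k+1}=\mathbf 1_{A_k}E_{k+1}=\mathbf 1_{A_k}y_k+\mathbf 1_{A_k}\xi_k.$$
On $A_k$ we have $X_k\in\mathcal X$ and $E'_k=E_k$. Hence $E'$ satisfies (9) with drift $\mathbf 1_{A_k}y_k$, and its noise $\mathbf 1_{A_k}\xi_k$ satisfies (5) with the same $\Sigma_k$. Appendix C uses only these properties, so
$$\mathbb P(A_k\setminus A_{k+1})\le\mathbb P(\|E'_{k+1}\|>\bar r_{k+1})\le\delta/N.$$
Summing over $k<N$ proves the claim. □

### D.2 Why $\tau_k$ and $\ell_k$ Are Deterministic

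The original proof uses this convention when it chooses a deterministic tuning parameter as a function of $T_N$ and $V_N$. The theorem would be false without it.

To see this, take $d=1$, $F_k(x)=x$, $\rho_k=1$ and $\beta_k=0$. Let $W_n=\sum_{k<n}\varepsilon_k$ be a simple symmetric random walk, and let $\sigma$ be the first $n$ with $|W_n|>(1+\sqrt{2\log(1/\delta)})\sqrt n$. Set
$$\xi_k=\varepsilon_k\mathbf 1_{\{k<\sigma\}},\qquad\Sigma_k=\tau_k^2=\ell_k=\mathbf 1_{\{k<\sigma\}}.$$
Then (5) holds. On $\{\sigma\le N\}$ we have $E_N=W_\sigma$ and $T_N=V_N=\sigma$, so the error exceeds the radius in (7). By the law of the iterated logarithm, $\mathbb P(\sigma\le N)\to1$ as $N\to\infty$.
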